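\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Defer}{\(t\)-\textsc{Defer}}

\title{Real Time Proportional Throughput Maximization:\\
The optimal deterministic ratio for every amount of advance notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real time scheduling on one machine without preemption, where
the value of a schedule is the total processing time of the jobs it
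completes by their deadlines. An input has \(t\)-advance-notice if each
job of length \(p\) is announced at least \(tp\) time units before its
release.

Mottu proved that no deterministic algorithm is better than
\(\frac{t}{2t+1}\)-competitive on such inputs and asked whether this
ratio can be reached. Borodin, He and Mottu reached it for
\(t\le\frac12\). For all larger \(t\), the best known guarantee was
\(\frac14\).

We give a deterministic polynomial time algorithm which, given \(t\), is
\(\frac{t}{2t+1}\)-competitive for every \(t>0\). This determines the
optimal deterministic ratio, which is \(\frac13\) at \(t=1\) and tends to
\(\frac12\) as \(t\) grows. We also show that for
\(t\ge\frac{1+\sqrt5}{2}\) the optimal deterministic ratio stays the same
when all jobs have zero slack.
\end{abstract}

\section{Introduction}

\subsection{Our model}

We work in the model of Mottu \cite{Mottu}. An input \(\mathcal J\) is a
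finite set of jobs. A job \(J\) has an announcement time \(a(J)\), a
release time \(r(J)\ge a(J)\), a processing time \(p(J)>0\) and a deadline
\(d(J)\). The algorithm learns of \(J\) and its parameters at time
\(a(J)\). It may start \(J\) at any time from \(r(J)\) to the
\emph{latest start time}
\[
  \ell(J)=d(J)-p(J),
\]
and \(J\) then occupies the single machine for a half-open interval of
length \(p(J)\). We assume \(r(J)\le\ell(J)\), since other jobs are of no
use to any schedule. A job with \(r(J)=\ell(J)\) has zero slack and is
called an \emph{interval}. A feasible schedule \(S\) runs each job at most
once, and its value \(|S|\) is the total processing time of its jobs. This
is the case of \emph{proportional weights}. Neither the algorithm nor the
offline optimum may preempt a job.

\subsection{Related Works}

With neither notice nor preemption, no constant ratio is possible, even
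for randomized algorithms on intervals (Lipton and Tomkins \cite{LT}). One
remedy is to let the algorithm revoke a running job. The optimal
deterministic ratio is then \(\frac14\), as shown by Woeginger
\cite{Woeginger} for intervals and by Fung \cite{Fung} for general jobs.
Another remedy is to require slack proportional to processing time, which
was studied by Goldwasser \cite{Goldwasser}. Zheng et al.\ \cite{Zheng}
consider lookahead of a fixed duration for weighted unit intervals.

Mottu \cite{Mottu} introduced notice proportional to processing time. By
simulating a preemptive algorithm and omitting the jobs it would
interrupt, he obtained the ratio \(\frac{t-t^2}{1+t-t^2}\) for
\(t\le\frac12\) and \(\frac15\) for \(t\ge\frac12\). He also proved the
upper bound \(\frac{t}{2t+1}\) and asked whether it is tight. The closest
work to ours is by Borodin, He and Mottu \cite{BHM}. They attain
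\(\frac t{2t+1}\) for \(t\le\frac12\), and for larger \(t\) they leave the
optimal ratio in the range \([\frac14,\frac t{2t+1}]\)
\cite[Figure 1]{BHM}.\footnote{We refer to the May 2026 version of
\cite{Mottu} and the December 2026 version of \cite{BHM}. As we recall it,
an earlier version of \cite{Mottu} announced the ratio \(\frac t{2t+1}\)
for \(t\le1\). That claim is absent from the May 2026 version.}
Theorem~\ref{thm:main} closes this gap.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
 & \(0<t\le\frac12\) & \(t>\frac12\) & \(t\to\infty\)\\ \hline
Mottu \cite{Mottu} & \(\frac{t-t^2}{1+t-t^2}\) & \(\frac15\) & \(\frac15\)\\
Borodin, He and Mottu \cite{BHM} & \(\frac t{2t+1}\) & \(\frac14\) & \(\frac14\)\\
Theorem~\ref{thm:main} & \(\frac t{2t+1}\) & \(\frac t{2t+1}\) & \(\frac12\)\\ \hline
Deterministic upper bound \cite{Mottu} & \(\frac t{2t+1}\) & \(\frac t{2t+1}\) & \(\frac12\)
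\end{tabular}
\end{center}

Two of our tools have precedents. Letting completed jobs pay for a range of
time around them goes back at least to Woeginger \cite{Woeginger} and is
also used in \cite{Mottu}. Building two schedules whose combined value
pays for the optimum is the idea behind the barely random algorithms of
Chrobak et al.\ \cite{CJST} and Fung, Poon and Zheng \cite{FPZ}. We use
the notice to choose between two such schedules deterministically, before
either one starts. Our proofs do not rely on any earlier result.

\subsection{Preliminary}

Write \(\Alg(\mathcal J)\) and \(\Opt(\mathcal J)\) for the values of an
algorithm and of the offline optimum. Our positive result is strict: it
has the form \(\Alg(\mathcal J)\ge\rho\cdot\Opt(\mathcal J)\) on every
admissible input. Our negative results can be carried out at any time
scale. Both therefore also hold for the asymptotic ratio used in
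\cite{Mottu}.

\begin{definition}[\cite{Mottu}]
An input has \emph{\(t\)-advance-notice} if \(r(J)-a(J)\ge t\,p(J)\) for
each of its jobs \(J\).
\end{definition}

Fix \(t>0\) and an input with \(t\)-advance-notice, and put
\[
  c=1+\frac1t,\qquad R=c+1=\frac{2t+1}{t}.
\]
Note that \(2\le R\le2c\). \emph{Whenever the algorithm makes a decision,
we translate time so that the present moment is \(0\).} A job is
\emph{known} if it has been announced by then. The following observation
is the only place where our algorithm uses the notice.

\begin{observation}\label{obs:known}
If \(x\ge0\), \(\ell(Y)\le x\) and \(d(Y)>cx\), then \(Y\) is known.
\end{observation}
\begin{proof}
We have \(p(Y)>cx-x=x/t\), so \(a(Y)\le r(Y)-t\,p(Y)<\ell(Y)-x\le0\).
\end{proof}

\section{The Full Power of Advance-Notice}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every \(t>0\) there is a deterministic polynomial time algorithm
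without preemption such that
\(\Alg(\mathcal J)\ge\frac t{2t+1}\Opt(\mathcal J)\) for every input
\(\mathcal J\) with proportional weights and \(t\)-advance-notice.
\end{theorem}

Each unit of work completed by the algorithm earns a budget of \(R\). Part
of the budget pays for ranges of time, and so for whatever the optimum
does in those ranges. The rest pays for the work that the optimum does at
unpaid times.

An optimal algorithm must sometimes idle while a job is available. Suppose
that a unit job has a distant deadline, and that a known interval of
length \(y>1/t\) begins just before time \(1\). If we start the unit job
now, the adversary fills its execution with tiny intervals, and the
optimum collects almost \(2+y>R\). Our algorithm therefore keeps postponed
jobs in a queue. When it has to act, it builds two candidate schedules and
extends them until one can pay for itself.

\subsection{An Algorithm That Postpones Jobs}

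Every job of the input, announced or not, is \emph{free}, \emph{queued} or
\emph{retired}. Initially all jobs are free. Retired jobs have been
completed or given up. The algorithm also keeps a set \(\Pi\) of
\emph{paid} times, a finite union of closed intervals which is initially
empty.

The queue is a list \(J_1,\dots,J_m\) of released jobs, whose parameters
we write as \(p_j,d_j,\ell_j\). Let \(V_j=p_1+\dots+p_j\), and let \(T_j\)
be the schedule that runs \(J_1,\dots,J_j\) back to back from time \(0\).
On entering the queue, \(J_j\) receives a \emph{threshold}
\(g_j\ge\ell_j\), which is a fixed point in time. Roughly, we are willing
to let jobs with deadline at most \(g_j\) expire while we run \(J_j\). It
is convenient to have a dummy \(J_0\) with \(V_0=0\) and
\(\ell_0=g_0=-\infty\).

The \emph{debt} \(w_j\) is the measure of \([r(J_j),0]\setminus\Pi\). We
call \(J_j\) \emph{exposed} if \(g_j>\ell_j\) and
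\([0,g_j]\not\subseteq\Pi\). A \emph{witness} of an exposed job \(J_j\) is
a free job \(Y\) with
\[
  d(Y)=g_j\qquad\text{and}\qquad \ell(Y)+w_j\le V_j .
\]
For \(x\ge0\), with the convention \(\max\emptyset=-\infty\), let
\[
 M(x)=\max\{d(Y): Y\text{ free},\ \ell(Y)\le x\},\qquad
 M^-(x)=\max\{d(Y): Y\text{ free},\ \ell(Y)<x\}.
\]

\begin{definition}
The job \(J_j\) is \emph{safe at \(x\)} if \(cx\le\ell_j\) and
\(M^-(x)\le g_j\). It is \emph{urgent at \(x\)} if \(cx\ge\ell_j\) or
\(M(x)>g_j\).
\end{definition}

Here \(x\) should be read as a prospective completion time of \(J_j\). A
job that is not urgent at \(x\) is safe at \(x\), and \(J_0\) is urgent
everywhere. By Observation~\ref{obs:known}, the algorithm can compute
\(\max\{M(x),cx\}\) from the known jobs. Since \(g_j\ge\ell_j\), it can
also decide whether \(J_j\) is urgent at \(x\).

\begin{definition}
The state is \emph{valid} if the following hold for \(1\le j\le m\).
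\begin{enumerate}[label=(I\arabic*)]
\item Every free job \(Y\) has \(\ell(Y)\ge0\), and if \(r(Y)<0\) then
      \([r(Y),0]\subseteq\Pi\).
\item We have \(g_{j-1}\le g_j\), and \(J_j\) is safe at \(V_j\).
\item If \(g_j>\ell_j\), then \(w_j+g_j\le d_j\).
\item If \(J_j\) is exposed, then \(g_{j-1}<g_j\) and \(J_j\) has a
      witness.
\end{enumerate}
Condition (I1) is required even when the queue is empty. The state is
\emph{valid beyond \(k\)} if (I1)--(I3) hold and (I4) holds for all
\(j>k\).
\end{definition}

The initial state is valid. By (I1) and (I2), each \(T_j\) is feasible and
\begin{equation}\label{eq:prefix}
  M^-(V_j)\le g_j\qquad(0\le j\le m).
\end{equation}
All work is done in blocks, which we define next.

\begin{definition}
For a set \(A\) of jobs and \(X\ge0\), let \(u(A,X)\) be the supremum,
over all feasible offline schedules, of the time spent on jobs of \(A\)
outside \(\Pi\cup[0,X]\).
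\end{definition}

The function \(u\) is monotone and subadditive in \(A\), and nonincreasing
in \(X\). The algorithm never has to compute it.

\begin{definition}
Let \(V_k\le f\le X\) with \(X>0\). Let \(S\) be a feasible schedule within
\([0,f]\) that uses only jobs among \(J_1,\dots,J_k\) and known free jobs.
Let \(A\) consist of \(J_1,\dots,J_k\), the free jobs in \(S\), and the
free jobs \(Y\) with \(\ell(Y)<f\). We call \((k,S,f,X)\) a \emph{block}
if:
\begin{enumerate}[label=(B\arabic*)]
\item every \(J_j\) with \(j>k\) is safe at \(f+V_j-V_k\);
\item every exposed \(J_j\) with \(j>k\) that has a witness in \(A\)
      satisfies \(g_j\le X\);
\item \(X+u(A,X)\le R|S|\).
\end{enumerate}
To \emph{run} the block is to add \([0,X]\) to \(\Pi\), follow \(S\) until
time \(f\), and then retire the jobs of \(A\).
\end{definition}

All jobs of \(A\) have been announced by time \(f\), so this can be done
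online. By (B3), \(S\) is nonempty, so each block retires at least one
job.

The algorithm is shown below. The blocks it runs are constructed in
Sections~\ref{sec:pairs} and~\ref{sec:rules}. Unspecified choices are made
by a fixed rule, such as the order of announcement.

\begin{algorithm}[H]
\caption{\Defer}
\begin{algorithmic}[1]
\Loop
  \If{some \(J_j\) with \(j\ge1\) is urgent at \(V_j\)}
     \Comment{Rule 1}
     \State run the block given by Lemma~\ref{lem:rule1}
  \ElsIf{some exposed \(J_j\) has \(w_j+g_j=d_j\)}
     \Comment{Rule 2}
     \State run the block given by Lemma~\ref{lem:rule2}
  \ElsIf{some free job \(K\) has been released}
     \Comment{Rule 3}
     \State queue \(K\) or run a block, as in Lemma~\ref{lem:rule3}
  \Else
     \State idle until one of Rules 1--3 applies
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
If the state is valid beyond \(k\), then running a block \((k,S,f,X)\)
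leads to a valid state.
\end{lemma}
\begin{proof}
We keep the old origin, so the new present is \(f\). The remaining free
jobs have latest start at least \(f\), and \([0,f]\) is paid. This gives
(I1). It also shows that debts are unchanged, which gives (I3).

A remaining job \(J_j\) has new prefix sum \(V_j-V_k\). By (B1),
\[
 c(V_j-V_k)\le\ell_j-cf\le\ell_j-f
 \qquad\text{and}\qquad M^-(f+V_j-V_k)\le g_j .
\]
Retiring jobs cannot increase \(M^-\), so (I2) holds.

If \(J_j\) is exposed afterwards, then it was exposed before and
\(g_j>X\). By (B2) its witness \(Y\) is still free. It is still a witness,
because \(\ell(Y)+w_j\le V_j\le f+V_j-V_k\). The strict inequality between
thresholds is unaffected, so (I4) holds.
\end{proof}

\begin{lemma}\label{lem:idle}
Suppose that the state is valid, no rule applies, and some job is not
retired. Then there is a first later time at which a rule applies, and the
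state is valid at that time.
\end{lemma}
\begin{proof}
Keep the old origin and idle until time \(s\). Rule 3 applies once \(s\)
reaches the first release time of a free job. Rule 1 applies to \(J_j\)
once \(s+cV_j\ge\ell_j\), or once \(s+V_j\ge\ell(Y)\) for a free job \(Y\)
with \(d(Y)>g_j\). Each of these conditions defines a closed half-line,
and there is at least one of them. The debt \(w_j(s)\) is continuous and
nondecreasing, with slope at most \(1\). A job that is not exposed never
becomes exposed. Hence the condition of Rule 2 holds for \(J_j\) either at
the first \(s\) with \(w_j(s)+g_j=d_j\), or never. So a first time
\(s^*>0\) exists.

No free job is released before \(s^*\), which gives (I1). Rule 1 fails at
every \(s<s^*\), so \(s^*+cV_j\le\ell_j\) and \(M^-(s^*+V_j)\le g_j\),
which gives (I2). In particular \(s^*\le g_j\).

Suppose that (I3) fails for \(J_j\) at \(s^*\). Then \(w_j(s)+g_j=d_j\)
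for some \(s<s^*\), and the debt grows during \([s,s^*]\subseteq[s,g_j]\).
So \(J_j\) was exposed at \(s\) and Rule 2 applied, a contradiction.
Finally, a witness \(Y\) satisfies \(\ell(Y)+w_j(s^*)\le s^*+V_j\), which
gives (I4).
\end{proof}

\subsection{Paying for Retired Jobs}

Assume (I1)--(I3). For \(0\le k\le m\) and \(X\ge0\), let \(N(k,X)\)
consist of:
\begin{itemize}
\item the jobs \(J_1,\dots,J_k\);
\item the free jobs \(Y\) with \(d(Y)\le X\);
\item if \(\ell_k\le X\), also the free jobs \(Y\) with
      \(\ell(Y)\le X<d(Y)\le g_k\).
\end{itemize}
Put \(F(k,X)=u(N(k,X),X)\). The next lemma shows that paying for \(J_k\)
also pays for all jobs of the third kind. This is the purpose of the
thresholds.

\begin{lemma}\label{lem:fee}
We have \(F(0,X)=0\), and \(F(k,X)\le F(k-1,X)+p_k\) for \(k\ge1\). In
particular \(F(k,X)\le V_k\).
\end{lemma}
\begin{proof}
By (I1), a free job can be processed outside \(\Pi\cup[0,X]\) only after
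time \(X\). Hence \(F(0,X)=0\). For \(k\ge1\), let \(Z\) be the set of
jobs of the third kind. It suffices to show that
\(u(Z\cup\{J_k\},X)\le p_k\).

Consider a feasible schedule. If it processes no job of \(Z\) after \(X\),
then only \(J_k\) contributes and the bound is clear. Otherwise some
\(Y\in Z\) starts by time \(X\) and ends after \(X\). There is only one
such job, and it contributes at most \(g_k-X\). Since \(Z\) is nonempty,
\(\ell_k\le X<g_k\). So if \(J_k\) is scheduled, it starts by \(X\),
precedes \(Y\), and contributes at most \(w_k\). By (I3), the total is at
most \(w_k+g_k-X\le d_k-\ell_k=p_k\).
\end{proof}

\begin{observation}\label{obs:block}
Let the state be valid beyond \(k\). If an exposed \(J_j\) with \(j>k\)
has a witness in \(N(k,X)\), then \(g_j\le X\). Consequently, (B2) and
(B3) hold whenever \(A\subseteq N(k,X)\) and \(X+F(k,X)\le R|S|\).
\end{observation}
\begin{proof}
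The witness has deadline \(g_j>g_{j-1}\ge g_k\), so it is a job of the
second kind.
\end{proof}

\subsection{Choosing Between Two Schedules}\label{sec:pairs}

In this subsection the state is fixed and no time passes. We assume that
the state is valid beyond the index \(k\) under discussion. This index
never decreases. We write \(S+Y\) for the schedule \(S\) together with the
job \(Y\) started at \(\ell(Y)\).

\begin{definition}
A \emph{pair} is a tuple \((k,P,Q,e,e',\varphi)\) with
\(V_k\le e'\le e\) such that:
\begin{enumerate}[label=(P\arabic*)]
\item \(P\) and \(Q\) are feasible schedules within \([0,e]\) and
      \([0,e']\) respectively, using only jobs among \(J_1,\dots,J_k\)
      and known free jobs;
\item every \(J_j\) with \(j>k\) is safe at \(e'+V_j-V_k\);
\item \(F(k,X)\le\varphi\) for all \(X\ge e\);
\item \((R|P|-\varphi)+(R|Q|-\varphi)\ge Re\).
\end{enumerate}
The pair is \emph{closed} if \(e>0\), \(M^-(e')\le\max\{e,g_k\}\), and
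every free job \(Y\) in \(P\) or \(Q\) has \(\ell(Y)<e'\) or
\(d(Y)\le e\). A \emph{fork} is a closed pair with \(\ell_k\le e\).

An index \(j\in\{k,\dots,m\}\) is \emph{urgent for the pair} if \(J_j\) is
urgent at \(e+V_j-V_k\). The pair is \emph{strong} if it has an urgent
index and \(R|P|-\varphi\ge ce\).
\end{definition}

The schedules \(P\) and \(Q\) are alternatives, and they may share jobs.
The value \(R=1+c\) comes from the next lemma: either \(Q\) can pay for
all time up to \(e\), or \(P\) can pay for all time up to \(ce\).

\begin{lemma}\label{lem:fork}
For any fork, either \((k,Q,e',e)\) is a block or the fork is strong.
\end{lemma}
\begin{proof}
Suppose that \(R|Q|-\varphi\ge e\). The pair is closed and
\(\ell_k\le e\), so the set \(A\) of \((k,Q,e',e)\) lies in \(N(k,e)\). By
(P2), (P3) and Observation~\ref{obs:block}, this is a block. Otherwise
(P4) gives \(R|P|-\varphi>Re-e=ce\), and the index \(k\) is urgent because
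\(ce\ge\ell_k\).
\end{proof}

There are two ways to extend a strong pair. The first uses the next queued
job.

\begin{lemma}\label{lem:advance}
Suppose that a strong pair has an urgent index \(j>k\), and that every
free job \(Y\) in \(P\) or \(Q\) has \(\ell(Y)<e'+p_{k+1}\) or
\(d(Y)\le e\). Then we can construct a closed strong pair or a fork, with
index \(k+1\) and the same free jobs.
\end{lemma}
\begin{proof}
Write \(p=p_{k+1}\). By (P2),
\begin{equation}\label{eq:next}
  e'+p\le c(e'+p)\le\ell_{k+1}\qquad\text{and}\qquad M^-(e'+p)\le g_{k+1}.
\end{equation}
Let \(Q'\) be \(Q\) with \(J_{k+1}\) started at \(e'\).

\begin{description}
\item[Case 1:] \(e\le\ell_{k+1}\). Let \(P'\) be \(P\) with \(J_{k+1}\)
started at \(e\), and take
\[(k+1,\,P',\,Q',\,e+p,\,e'+p,\,\varphi+p).\]
Both terms on the left of (P4) grow by \((R-1)p=cp\). Since \(2c\ge R\),
(P4) is preserved, and so is the inequality \(R|P|-\varphi\ge ce\). The
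position \(e+V_j-V_k\) is unchanged, so \(j\) remains urgent.

\item[Case 2:] \(e>\ell_{k+1}\). Take
\[(k+1,\,P,\,Q',\,e,\,e'+p,\,\varphi+p).\]
By \eqref{eq:next} we have \(e'+p\le e\). The left side of (P4) grows by
\((R-2)p\ge0\), and the right side is unchanged.
\end{description}

In both cases the positions in (P2) are unchanged, and (P3) follows from
Lemma~\ref{lem:fee}. The new pair is closed by \eqref{eq:next} and the
hypothesis on free jobs. It is strong in Case 1 and a fork in Case 2.
\end{proof}

The second way adds a free job and exchanges the roles of the two
schedules.

\begin{lemma}\label{lem:swap}
Suppose that a closed strong pair has no urgent index \(j>k\). Then either
\((k,P,e,ce)\) is a block, or there is a known free job \(Y\), in neither
\(P\) nor \(Q\), such that \((k,\,Q+Y,\,P,\,d(Y),\,e,\,\varphi)\) is a
fork.
\end{lemma}
\begin{proof}
By assumption \(J_k\) is urgent at \(e\), and each \(J_j\) with \(j>k\) is
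safe at \(e+V_j-V_k\). The latter gives (B1) for the proposed block and
(P2) for the proposed fork.

\begin{description}
\item[Case 1:] \(M(e)\le\max\{ce,g_k\}\). Urgency of \(J_k\) gives
\(\ell_k\le ce\) or \(g_k<M(e)\le ce\), so \(\ell_k\le ce\) either way.
Every free job in the set \(A\) of \((k,P,e,ce)\) has latest start at most
\(e\), and hence deadline at most \(\max\{ce,g_k\}\). So
\(A\subseteq N(k,ce)\). Also \(ce+F(k,ce)\le ce+\varphi\le R|P|\), and
Observation~\ref{obs:block} applies.

\item[Case 2:] \(M(e)>\max\{ce,g_k\}\). Let \(Y\) attain \(M(e)\). It is
known by Observation~\ref{obs:known}. Since the pair is closed and
\(d(Y)>\max\{e,g_k\}\), we have \(\ell(Y)\ge e'\), and \(Y\) is in neither
schedule. So \(Q+Y\) is feasible. The left side of (P4) grows by
\(R\,p(Y)\ge R(d(Y)-e)\), and (P3) is inherited. The new pair is closed,
because \(M^-(e)\le d(Y)\) and all free jobs in it have deadline at most
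\(M(e)=d(Y)\). It is a fork because \(\ell_k\le g_k<d(Y)\).\qedhere
\end{description}
\end{proof}

\begin{corollary}\label{cor:resolve}
From a fork or a closed strong pair, the algorithm can construct a block
in polynomial time, using only known jobs.
\end{corollary}
\begin{proof}
A fork gives a block or a closed strong pair by Lemma~\ref{lem:fork}. To a
closed strong pair, apply Lemma~\ref{lem:advance} if it has an urgent
index \(j>k\), and Lemma~\ref{lem:swap} otherwise. Repeat. Each
application of the last two lemmas gives a block, increases \(k\), or adds
a new known free job to \(P\cup Q\). So the number of steps is linear in
the number of known jobs. The only tests that mention unknown jobs concern
urgency and \(\max\{M(e),ce\}\), and the algorithm can evaluate both.
\end{proof}

\subsection{Carrying Out the Rules}\label{sec:rules}

\begin{lemma}\label{lem:rule1}
If the state is valid and Rule 1 applies, the algorithm can construct a
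block.
\end{lemma}
\begin{proof}
By (I2) and Lemma~\ref{lem:fee}, \((0,\emptyset,\emptyset,0,0,0)\) is a
pair. It is strong and has an urgent index \(j>0\). Apply
Lemma~\ref{lem:advance} and Corollary~\ref{cor:resolve}.
\end{proof}

In the next construction, the overlap between a free job and the end of
\(T_k\) pays for some of the queued jobs. We use it for both remaining
rules.

\begin{lemma}\label{lem:overlap}
Let the state be valid beyond \(k\), and let \(0\le i<k\). Suppose that
\(Y\) is a free job with \(d(Y)=g_k>\max\{g_i,\ell_k\}\) and
\[
  u(\{J_{i+1},\dots,J_k\},g_k)\le\omega,\qquad\text{where }
  \omega=V_k-\ell(Y).
\]
Then \((k,\,T_i+Y,\,T_k,\,g_k,\,V_k,\,V_i+\omega)\) is a fork.
\end{lemma}
\begin{proof}
Since \(\omega\ge0\), we have \(\ell(Y)\le V_k\). Also
\(d(Y)>\ell_k\ge cV_k\), so \(Y\) is known and \(V_k<g_k\). By
\eqref{eq:prefix} and \(d(Y)>g_i\), we have \(\ell(Y)\ge V_i\). This gives
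(P1), and (P2) follows from (I2).

For \(X\ge g_k\), the free jobs in \(N(k,X)\) have deadline at most \(X\)
and contribute nothing to \(F(k,X)\). So \(F(k,X)\le V_i+\omega\), which
is (P3). For (P4), we use \(R\ge2\):
\[
 R(V_i+p(Y))+RV_k-2(V_i+\omega)\ \ge\ R(p(Y)+V_k-\omega)\ =\ R\,g_k .
\]
The pair is closed by \eqref{eq:prefix} and \(d(Y)=g_k\), and it is a fork
because \(\ell_k\le g_k\).
\end{proof}

\begin{lemma}\label{lem:rule2}
If the state is valid and Rule 2 applies, the algorithm can construct a
block.
\end{lemma}
\begin{proof}
Let \(J_j\) be exposed with \(w_j+g_j=d_j\), and let \(Y\) be a witness.
Since \(p_j\le V_j\le g_j\), no execution of \(J_j\) both starts before
\(0\) and ends after \(g_j\). Therefore
\[
  u(\{J_j\},g_j)\le\max\{w_j,\,d_j-g_j\}=w_j\le V_j-\ell(Y).
\]
By (I4) we have \(g_j>g_{j-1}\). Apply Lemma~\ref{lem:overlap} with
\(i=j-1\) and \(k=j\), and then Corollary~\ref{cor:resolve}.
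\end{proof}

\begin{lemma}\label{lem:rule3}
Let the state be valid, and let \(K\) be a released free job. The
algorithm can do one of the following:
\begin{enumerate}[label=(\roman*)]
\item construct a block;
\item queue \(K\) so that the state remains valid;
\item queue \(K\) and construct a block \((k,S,f,X)\) such that the new
      state is valid beyond \(k\).
\end{enumerate}
\end{lemma}
\begin{proof}
Let \(j\in\{0,\dots,m\}\) be the largest index such that
\begin{equation}\label{eq:j}
  g_j\le\ell(K)\qquad\text{or}\qquad J_j\text{ is urgent at }V_j+p(K).
\end{equation}
Put \(x=V_j+p(K)\) and \(D=M(x)\). By the choice of \(j\), for every
\(h>j\),
\begin{equation}\label{eq:later}
  J_h\text{ is not urgent, and hence is safe, at }V_h+p(K);\qquad
  g_h>\ell(K);\qquad g_h\ge D.
\end{equation}
We use the first case below that applies. All the tests, and the threshold
in Case 5, depend on \(D\) only through \(\max\{D,cx\}\), so the algorithm
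can evaluate them.

\textbf{Case 1:} \(\ell(K)<V_j\). Then \(j\ge1\) and
\(g_j\ge\ell_j\ge V_j>\ell(K)\), so \(J_j\) is urgent at \(x\). Choose
\(i<j\) with \(V_i\le\ell(K)<V_{i+1}\), and let \(P\) be \(T_i\) followed
immediately by \(K\). Consider
\[
  (i,\,P,\,T_i,\,V_i+p(K),\,V_i,\,V_i).
\]
The two terms in (P4) are \(cV_i+R\,p(K)\) and \(cV_i\). Together with
(I2) and Lemma~\ref{lem:fee}, this shows that the tuple is a strong pair
with urgent index \(j>i\). Its only free job is \(K\), and
\(\ell(K)<V_i+p_{i+1}\). Lemma~\ref{lem:advance} and
Corollary~\ref{cor:resolve} give a block.

From now on \(V_j\le\ell(K)\). Let \(S\) be \(T_j\) followed immediately by
\(K\). This schedule is feasible and \(|S|=x\).

\textbf{Case 2:} \(D>\max\{cx,g_j,d(K)\}\). Let \(Y\) attain \(D\). It is
known, and \(V_j\le\ell(Y)\le x\) by \eqref{eq:prefix}. Consider
\[
  (j,\,T_j+Y,\,S,\,D,\,x,\,V_j).
\]
Here (P2) follows from \eqref{eq:later} and (P3) from
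Lemma~\ref{lem:fee}. For (P4),
\[
  R(V_j+p(Y))+Rx-2V_j\ge R(p(Y)+x)\ge RD .
\]
Each of \(M^-(x)\), \(d(K)\), \(d(Y)\) and \(\ell_j\) is at most \(D\). So
the tuple is a fork, and Corollary~\ref{cor:resolve} gives a block.

From now on \(D\le\max\{cx,g_j,d(K)\}\).

\textbf{Case 3:} \(\ell(K)\le cx\). Put \(X=cx+p(K)\). Then
\(d(K)\le X\) and \(D\le\max\{X,g_j\}\). We claim that \(\ell_j\le X\).
This is clear if \(g_j\le X\). Otherwise \(g_j>\ell(K)\) and \(D\le g_j\),
so \eqref{eq:j} forces \(\ell_j\le cx\).

It follows that the set \(A\) of \((j,S,x,X)\) lies in \(N(j,X)\). Also
\(X+F(j,X)\le X+V_j=Rx\). By \eqref{eq:later} and
Observation~\ref{obs:block}, \((j,S,x,X)\) is a block.

From now on \(\ell(K)>cx\), so \(D\le\max\{g_j,d(K)\}\). Moreover,
\emph{\(K\) is not a witness of any job \(J_h\)}. If it were, we would have
\(\ell(K)\le V_h\). For \(h\le j\) this contradicts \(\ell(K)>cx\). For
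\(h>j\) it gives \(V_h+p(K)\ge d(K)=g_h>\ell_h\), which contradicts
\eqref{eq:later}.

\textbf{Case 4:} \(g_j>\ell(K)\) and \(g_j\ge D\). Again \eqref{eq:j}
forces \(\ell_j\le cx\). So the set \(A\) of \((j,S,x,cx)\) lies in
\(N(j,cx)\cup\{K\}\). Condition (B1) follows from \eqref{eq:later}.
Condition (B2) follows from Observation~\ref{obs:block}, as \(K\) is not a
witness. Finally \(cx+u(A,cx)\le cx+V_j+p(K)=Rx\). Hence \((j,S,x,cx)\) is
a block.

\textbf{Case 5:} \(g_j\le\ell(K)\) or \(g_j<D\). Put
\(g=\max\{\ell(K),D\}\). Either alternative, together with
\(D\le\max\{g_j,d(K)\}\), gives
\begin{equation}\label{eq:g}
  g_j\le g\le d(K),\qquad\text{and}\qquad g=D>g_j\ \text{ if }g>\ell(K).
\end{equation}
Insert \(K\) into the queue directly after \(J_j\), with threshold \(g\).

Condition (I1) persists, and it shows that \(K\) has debt \(0\). So (I3)
follows from \eqref{eq:g}. The thresholds remain sorted by
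\eqref{eq:later} and \eqref{eq:g}. The job \(K\) is safe at \(x\), the jobs
before it keep their prefix sums, and the jobs after it are safe by
\eqref{eq:later}. This gives (I2).

We turn to (I4). Old witnesses remain witnesses, since they are still free
and no prefix sum has decreased. If \(K\) is exposed, then \(g=D>g_j\). A
job attaining \(D\) differs from \(K\), because \(\ell(K)>x\), and it is a
witness of \(K\). So the new state is valid, and we have outcome (ii),
unless the job \(J\) directly after \(K\) is exposed and has the same
threshold \(g\).

Suppose that this happens. By \eqref{eq:later} we have \(g>\ell(K)\), so
\(g=D>g_j\). In the new numbering, \(K=J_{j+1}\) and \(J=J_k\) with
\(k=j+2\), and the state is valid beyond \(k\). Some free job with deadline
\(g\) attains \(D\), and its latest start is at most \(x=V_k-p_k\). The old
witness of \(J\) also has deadline \(g\), and its latest start is at most
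\(V_k-p(K)-w_k\). Both are known, as \(g>\ell_k\ge cV_k\). Let \(Y\) be the
one with the smaller latest start. Then
\[
  V_k-\ell(Y)\ge\max\{p_k,\ w_k+p(K)\}.
\]
Both \(K\) and \(J\) have latest start before \(g\), so a feasible schedule
processes at most one of them after \(g\). If it processes \(J\) after
\(g\), then \(K\) uses no time outside \(\Pi\cup[0,g]\), and \(J\) uses at
most \(p_k\). Otherwise \(J\) uses at most \(w_k\) of such time, and \(K\)
at most \(p(K)\). Thus \(u(\{K,J\},g)\le V_k-\ell(Y)\).
Lemma~\ref{lem:overlap} with \(i=j\) and Corollary~\ref{cor:resolve} give
outcome (iii).
\end{proof}

In outcomes (i) and (iii), the algorithm runs the block at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:run}, \ref{lem:idle}, \ref{lem:rule1}, \ref{lem:rule2}
and~\ref{lem:rule3}, \Defer{} is a well defined online algorithm, and its
state is valid at the start of every iteration. It never interrupts a job.
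Every application of a rule queues a free job or retires a job. On an
input of \(n\) jobs there are thus at most \(2n\) applications, each using
polynomially many arithmetic operations. By Lemma~\ref{lem:idle}, every
job is eventually retired.

Let the \(b\)-th block have schedule \(S_b\), paid length \(X_b\) and
retired set \(A_b\). Let \(u_b\) be the value of \(u(A_b,X_b)\) when that
block begins. The sets \(A_b\) partition the input, and the final paid set
\(\Pi^*\) has measure at most \(\sum_bX_b\). The paid set only grows, so an
optimal schedule spends at most \(u_b\) time on the jobs of \(A_b\) outside
\(\Pi^*\). By (B3),
\[
  \Opt(\mathcal J)\ \le\ \sum_b(X_b+u_b)\ \le\ R\sum_b|S_b|
  \ =\ \frac{2t+1}{t}\,\Alg(\mathcal J).\qedhere
\]
\end{proof}

\section{The limitations of advance-notice}

Both arguments in this section use the following move, which comes from
Mottu's negative result \cite{Mottu}. Fix a small \(\gamma>0\), and suppose
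that the algorithm starts a job of length \(q\) at time \(s\). To
\emph{fill} this job, the adversary announces at time \(s+\gamma\) some
intervals of length at most \(\gamma/t\) that tile
\([s+2\gamma,\,s+q-\gamma)\). To add a \emph{tail}, it also announces at
that time an interval with release time \(s+q-\gamma\) and length
\((q-2\gamma)/t\). All these intervals have \(t\)-advance-notice, and the
algorithm can run none of them.

\subsection{The Matching Negative Result}

We include the short proof of the known upper bound for completeness.

\begin{theorem}[Mottu \cite{Mottu}]\label{thm:upper}
For \(t>0\), no deterministic algorithm without preemption has a
competitive ratio above \(\frac t{2t+1}\) on inputs with proportional
weights and \(t\)-advance-notice.
\end{theorem}
\begin{proof}
At time \(0\), announce a unit job with release time \(t\) and deadline
\(t+c+2\). If the algorithm never starts it, its value is \(0\). If it
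starts the job at time \(s\), fill the job and add a tail. The new
intervals lie in \([s,s+c]\), and the optimum can run the unit job before
or after them. So \(\Alg=1\) and
\(\Opt\ge1+(1-3\gamma)+(1-2\gamma)/t\), which tends to \(R\) as
\(\gamma\to0\).
\end{proof}

\begin{corollary}\label{cor:exact}
For every \(t>0\), the optimal deterministic competitive ratio without
preemption, for proportional weights and \(t\)-advance-notice, is exactly
\(\frac t{2t+1}\).
\end{corollary}

\subsection{Without Slack}

The proof above needs a job with a distant deadline. For large enough
\(t\), the adversary can do without one.

\begin{theorem}\label{thm:intervals}
For \(t\ge\frac{1+\sqrt5}{2}\), Corollary~\ref{cor:exact} remains true when
all jobs are intervals.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, only the negative result needs proof. The
condition on \(t\) is equivalent to \(R/t\le c\). After translating time,
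announce \(I_1=[0,1)\) and \(I_2=[1-\gamma,R-\gamma)\) at time \(-tc\).
Note that \(I_2\) has length \(c\).

If the algorithm starts \(I_1\), fill it. Then \(\Alg=1\) and
\(\Opt\ge(1-3\gamma)+c\), which tends to \(R\).

Otherwise, at time \(\gamma\), announce an interval \(I_3\) with release
time \(R-2\gamma\) and length \(q=(R-3\gamma)/t\le c\). It has
\(t\)-advance-notice and overlaps \(I_2\).

\begin{description}
\item[Case 1:] the algorithm starts \(I_2\). Fill it. Then \(\Alg=c\). The
optimum can run \(I_1\), the filling and \(I_3\), for a value of
\(1+(c-3\gamma)+q\). This tends to \(R+R/t=Rc\).
\item[Case 2:] the algorithm starts \(I_3\). Fill it and add a tail. Then
\(\Alg=q\). The optimum can run \(I_2\), the filling and the tail, for a
value of \(c+(q-3\gamma)+(q-2\gamma)/t\ge Rq-(3+2/t)\gamma\).
\item[Case 3:] the algorithm starts neither. Then \(\Alg=0\).
\end{description}
Letting \(\gamma\to0\) completes the proof.
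\end{proof}

\section{Conclusion, Open Problems and Extensions}

For deterministic algorithms and proportional weights, the question in the
title of \cite{Mottu} now has an exact answer. A ratio
\(\rho\in(0,\frac12)\) can be guaranteed without preemption if and only if
\[
  t\ge\frac{\rho}{1-2\rho}.
\]
In particular, more notice always helps, including beyond \(t=\frac12\).

Several questions remain. Our algorithm is given \(t\), and we do not know
whether a single algorithm can be optimal for all \(t\) at once.
Theorem~\ref{thm:intervals} does not determine the optimal ratio for
intervals when \(t<\frac{1+\sqrt5}2\). It would also be interesting to find
the optimal ratios for randomized algorithms, for several machines, and
for the \(C\)-benevolent weights treated in \cite{BHM}. Our accounting
equates value with time, so it does not apply directly to those weights.

\begin{thebibliography}{9}

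\bibitem{BHM}
A.~Borodin, C.~He and N.~Mottu.
Revisiting real-time interval and throughput maximization.
arXiv:2607.16163, version of December 2026.

\bibitem{CJST}
M.~Chrobak, W.~Jawor, J.~Sgall and T.~Tich\'y.
Online scheduling of equal-length jobs: Randomization and restarts help.
\emph{SIAM Journal on Computing}, 36(6):1709--1728, 2007.

\bibitem{Fung}
S.~P.~Y. Fung.
Online scheduling with preemption or non-completion penalties.
\emph{Journal of Scheduling}, 17, 2014.

\bibitem{FPZ}
S.~P.~Y. Fung, C.~K. Poon and F.~Zheng.
Improved randomized online scheduling of intervals and jobs.
\emph{Theory of Computing Systems}, 55(1):202--228, 2014.

\bibitem{Goldwasser}
M.~H. Goldwasser.
Patience is a virtue: The effect of slack on competitiveness for admission
control.
\emph{Journal of Scheduling}, 6, 2003.

\bibitem{LT}
R.~J. Lipton and A.~Tomkins.
Online interval scheduling.
In \emph{Proceedings of the Fifth ACM-SIAM Symposium on Discrete
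Algorithms}, 1994.

\bibitem{Mottu}
N.~A. Mottu.
Real time proportional throughput maximization: How much advance notice
should you give your scheduler?
arXiv:2511.16023, version of May 2026.

\bibitem{Woeginger}
G.~J. Woeginger.
On-line scheduling of jobs with fixed start and end times.
\emph{Theoretical Computer Science}, 130(1):5--16, 1994.

\bibitem{Zheng}
F.~Zheng, Y.~Cheng, M.~Liu and Y.~Xu.
Online interval scheduling on a single machine with finite lookahead.
\emph{Computers \& Operations Research}, 40, 2013.

\end{thebibliography}
\end{document}
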